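# NOISE ACCUMULATION AND THE CLASSIFICATION BOUNDARY OF RANDOM FORESTS WITH INDEPENDENT GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

Random forests are widely used when the dimension $p$ far exceeds the sample size $n$. We determine how they are affected by the noise accumulation that Fan and Fan (2008) found in linear rules. We study fully grown Gini trees, built on subsamples drawn without replacement, for two classes of equal size with independent Gaussian features. We assume $\log p\ll n=p^{\theta+o(1)}$ with $\theta<1/2$. The number $m$ of candidate features per node and the subsampling fraction $a$ range over an explicit region. Cuts are placed at a random end of the gap between neighboring training values; midpoint cuts are covered under further restrictions.

We show that the forest is asymptotically an independence rule in which $m$ sets the selection threshold. Its noise has variance $p^{o(1)}m^{2a/(1+a)}/(np)$. In particular, when $m=\sqrt p$, $a=1$ and $\theta=0$, it is no better than random guessing with $p^{1/4-\eta}$ useful features, even if each of them separates the classes perfectly. In the rare and weak model with at most $\sqrt p$ expected useful features, we find the exact boundary at which its error drops from $1/2$ to $0$. Just above this boundary a single tree still has limiting error $1/2$. The best tuning in our region needs exactly $\pi/2$ times the sample size of the best possible classifier.

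**1. Introduction.** In tumor classification and similar studies, a rule must be learned from a few dozen samples and many thousands of features, most of them irrelevant. Bickel and Levina (2004) showed that the independence rule can then outperform the Fisher discriminant. Fan and Fan (2008) showed that the independence rule can itself be reduced to random guessing by accumulated estimation errors. Their remedy, the features annealed independence rule (FAIR), keeps only the features with large two-sample statistics. For independent Gaussian features with rare and weak effects, well-tuned threshold rules are now known to attain the boundary below which every classifier fails [Donoho and Jin (2009), Jin (2009), Ingster, Pouet and Tsybakov (2009), Fan, Jin and Yao (2013)].

The same data are often given instead to a random forest [Breiman (2001)], with no screening. Does noise accumulate in a forest, and how much signal does a forest need? The empirical evidence is mixed. Elman et al. (2020) found forests comparatively resistant to noise accumulation. Hastie, Tibshirani and Friedman (2009, Section 15.3.4) warn that they deteriorate when relevant features are scarce.

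Existing theory does not settle the question. Consistency results for forests with data-dependent CART splits include Scornet, Biau and Vert (2015), Chi et al. (2022) and Klusowski and Tian (2024). The high-dimensional results among them work by showing that each tree is accurate, and Klusowski and Tian leave open why averaging and feature sampling help. Mei, Fan and Lv (2024) and Mei et al. (2026) quantify the benefit of averaging for splitting rules that do not use the training data. Mentch and Zhou (2020) propose that feature sampling acts as regularization, and prove a version of this for linear models. A recent preprint (arXiv:2612.41815) describes two ways in which trees break down when $p\gg n$, through dense weak signals and through spurious perfect splits. To our knowledge, no classification boundary for a forest has been derived.

We obtain such a boundary for two balanced classes with independent Gaussian features, in the range of sample sizes and tunings given by Condition 1 below. The trees maximize the empirical Gini gain over all cut positions. They are grown to purity, and they use the same labels for splitting and for voting. Near the boundary, all but a vanishing fraction of their splits are made on noise.

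The starting point is that a forest is nearly a $U$-statistic in the *features*. Its Hoeffding projection is a sum of one term per feature, and this sum behaves like FAIR with threshold $\sqrt{2\log m}$. Projection over *observations* is a standard tool for forests [Mentch and Hooker (2016), Wager and Athey (2018)]. Projection over features requires no vanishing subsampling fraction. The variance of the projection is governed by hypercontractivity of the erasure channel [see Nair and Wang (2016)]. Its mean is governed by the information in a dichotomized normal variable, which brings in the efficiency $2/\pi$ of the median test [Mood (1954)].

Section 2 represents the forest as an independence rule. Section 3 quantifies its noise accumulation. Section 4 gives the classification boundary, the number of trees required and the optimal tuning. Section 5 concludes, and the Appendix contains the proofs.

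**2. Forests as independence rules.** There are $n$ training points with labels $y_1,\dots,y_n\in\{-1,1\}$, half of each sign, and a new observation with unknown label $y_0$. The *column* of feature $j$ is $\mathbf X_j=(X_{0j},X_{1j},\dots,X_{nj})$.

A node $v$ is a set of training points, and $\bar y_v$ is its mean label. The root is a uniformly chosen set of $N\le n$ points. A pure node is a leaf and votes for its label. At any other node, $m$ candidate features are drawn without replacement from all $p$, independently of the draws at other nodes. Sorting $v$ by a feature and cutting after the $k$th point gives a lower child $v_0$ and an upper child $v_1$. The *gain* of this split is

$$
G_k=\frac{|v_0||v_1|}{|v|}(\bar y_{v_1}-\bar y_{v_0})^2, \tag{2.1}
$$

which is proportional to the decrease in Gini impurity. The gain of the column is $G=\max_kG_k$. The candidate with the largest gain *wins*, and its best split is used. Ties between features are broken by independent uniform marks, and ties between positions are broken uniformly at random.

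The cut $c$ that routes the new observation lies in the gap between the $k$th and $(k+1)$st values. A *midpoint cut* is the center of this gap. A *proportional cut* is its upper end with probability $k/|v|$ and its lower end otherwise. The two conventions partition the training points identically. They differ only when the new value falls inside the gap.

Let $F$ be the expected vote of a tree given the data, that is, the mean vote of infinitely many trees. The forest predicts $\operatorname{sgn}F$, with ties broken by a coin. We write $W$ for its misclassification probability, averaged over the data and the two values of $y_0$.

Suppose that, given the labels, the columns are i.i.d. with law $Q$. The *reference tree* is grown as above, except that each node receives $m$ fresh columns from $Q$. Let $V(v)$ be its expected vote starting from $v$, and let $M=EV(\text{root})$. For an integer $d$, let $\pi(v)$ be the probability that $v$ is impure and is among the first $d$ nodes on the path of the new observation. Write $v[\mathbf x]$ for the child that receives the new observation when $v$ is split on the column $\mathbf x$. Write $\mathbf X^*$ for the best of $m-1$ fresh columns at $v$. Define

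$$
\psi(\mathbf x)=m\sum_v\pi(v)\,E\Big[1\{\mathbf x\text{ beats }\mathbf X^*\text{ at }v\}\big\{V(v[\mathbf x])-V(v[\mathbf X^*])\big\}\Big]. \tag{2.2}
$$

Since $\sum_v\pi(v)\le d$, we have $|\psi|\le2dm$.

THEOREM 1. *Suppose that the columns are i.i.d. given the labels, $m\ge2$ and $2dm\le p$. Let $\varepsilon_d$ be the probability that the path in the reference tree has more than $d$ splits. Then*

$$
E\Big|F-M-\frac1p\sum_{j=1}^p\{\psi(\mathbf X_j)-E\psi\}\Big|\le\frac{6d^2m}{p}+2\varepsilon_d .
$$

Normality is not needed here, and $\varepsilon_n=0$. The $j$th term of the sum uses feature $j$ alone, both in training and in prediction. The sum is therefore an independence rule.

For pure noise and proportional cuts, $V(v)=\bar y_v$ and (2.2) becomes

$$
\psi(\mathbf x)=\sum_v\pi(v)\;mE(1-U_v)^{m-1}\;E(\bar y_{v[\mathbf x]}-\bar y_v),
$$

where $U_v$ is the randomized permutation $P$-value of the gain of $\mathbf x$ at $v$. The middle factor switches a feature off once its $P$-value is well above $1/m$. This is how a forest anneals its features.

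**3. Impact of high dimensionality.** From now on $p\to\infty$. We write $A\lesssim B$ if $A\le p^{o(1)}B$, and $A\simeq B$ if this holds in both directions.

CONDITION 1.

(a) $n/\log p\to\infty$ and $n=p^{\theta+o(1)}$ for a constant $\theta\ge0$.

(b) $N/n\to a\in(1/3,1]$ and $m=p^{\kappa+o(1)}$, where
$$\theta/a<2\kappa/(1+a)<1-\theta .$$

(c) Either the cuts are proportional, or they are midpoint cuts and $n(\log n)^5=o\{(\log p)^3\}$.

The customary choice $m=\lfloor\sqrt p\rfloor$ satisfies (b) for every $a\in(1/3,1]$ and $\theta<a/(1+a)$. The case $N=n$, in which every tree interpolates the training data, is included. Put

$$
\omega_p^2=\frac{m^{2a/(1+a)}}{np},\qquad \gamma=\frac{1-\theta}2-\frac{\kappa}{1+a}>0 . \tag{3.1}
$$

THEOREM 2. *Assume Condition 1. Suppose that all but $s$ of the columns are independent noise, column $j$ having i.i.d. $N(\nu_j,\sigma_j^2)$ entries with $\sigma_j>0$. The other $s$ columns are arbitrary. If $s\le p^{\gamma-\eta}$ for some $\eta>0$, then there is a deterministic sequence $\tilde\omega_p\simeq\omega_p$ such that, for either value of $y_0$,*

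$$F/\tilde\omega_p\xrightarrow{D}N(0,1).$$

*In particular, $W\to1/2$.*

Thus noise does accumulate in a forest, and no strength of signal compensates for having too few useful features. For $m=\sqrt p$ and $\theta=0$, the exponent $\gamma$ is $1/4$ without subsampling and about $0.19$ when $a=0.632$. Each of the $s$ features may separate the classes perfectly, in which case marginal screening would solve the problem at once. The theorem also shows that subsampling by a constant fraction lowers the variance of the vote by a power of $m$.

**4. The classification boundary.** Consider the rare and weak model

$$
X_{ij}=\nu_j+\sigma_j(y_i\mu_j+\epsilon_{ij}),\qquad i=0,\dots,n,\quad j=1,\dots,p, \tag{4.1}
$$

where the $\epsilon_{ij}$ are i.i.d. $N(0,1)$ and the $\nu_j$ and $\sigma_j>0$ are unknown. Independently of each other and of the noise, features are *useful* with probability $p^{-\beta}$. A useful feature has
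$$|\mu_j|=\mu=\sqrt{2r(\log p)/n},$$
and the others have $\mu_j=0$. Define

$$
h=\big(\sqrt\kappa-\sqrt{2ar/\pi}\big)_+^2,\qquad h_0=\frac{1-\theta}2+\frac\kappa{1+a}-\beta .
$$

THEOREM 3. *Assume Condition 1 and model (4.1), with fixed $\beta\in[1/2,1)$ and $r>0$.*

(i) *If $h>h_0$, then $W\to1/2$.*

(ii) *If $h<h_0$, then $W\to0$. For midpoint cuts we assume here also that $h>\kappa-\beta$, which is automatic if $\beta>\kappa$.*

(iii) *If $\kappa-\beta<h<h_0$, there is a sequence $\Delta\simeq p^{\kappa-\beta-h-\theta}$ such that $y_0F/\Delta\to1$ in probability. The error of the majority vote of $B$ trees tends to $0$ if $B\Delta^2\to\infty$, and to $1/2$ if $B\Delta^2\to0$.*

When $h_0>0$, the boundary between failure and success is therefore

$$
r=\rho_{\kappa,a}(\beta)=\frac{\pi}{2a}\left(\sqrt\kappa-\sqrt{\frac{1-\theta}2+\frac\kappa{1+a}-\beta}\right)^2. \tag{4.2}
$$

When $h_0<0$, the forest fails for every fixed $r$. Condition 1 implies $\kappa-\beta<h_0$, so part (iii) always applies in a band above the boundary. In that band a single tree is asymptotically a coin toss, and polynomially many trees are necessary and sufficient.

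For $a=1$, (4.2) can be compared directly with FAIR. Take the rule that keeps the features whose $z$-scores exceed $\sqrt{2\log m}$ in absolute value. The separation calculation of Donoho and Jin (2009) gives the same expression for this rule, without the factor $\pi/2$.

We next optimize the tuning. Let $\rho(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$. Put
$$\rho^*_\theta(\beta)=(1-\theta)\rho\{\beta/(1-\theta)\}.$$
For standardized features, no classifier beats random guessing asymptotically if $r<\rho_\theta^*(\beta)$, while a threshold rule has vanishing error if $r>\rho^*_\theta(\beta)$. See Fan, Jin and Yao (2013, Theorems 1.1 and 1.2) for $n=p^\theta$, and Donoho and Jin (2009) and Jin (2009) for slowly growing $n$.

COROLLARY 1. *Assume Condition 1(a), proportional cuts and model (4.1) with $1/2<\beta<1-\theta$. If $r<\frac\pi2\rho^*_\theta(\beta)$, then $W\to1/2$ for every tuning satisfying Condition 1(b). If $r>\frac\pi2\rho^*_\theta(\beta)$, then $W\to0$ for $a=1$ and the following choice of $\kappa$: take $\kappa=4\beta-2(1-\theta)$ when $\beta<\frac34(1-\theta)$, and otherwise take $\kappa<1-\theta$ sufficiently close to $1-\theta$.*

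Since $r$ is proportional to $n\mu^2$, the best of these forests needs $\pi/2$ times as many observations as the best classifier. This factor does not depend on $\beta$ or $\theta$.

**5. Conclusion.** In the models studied here, a forest of fully grown trees acts as a features annealed independence rule. The number of candidate features sets the threshold, subsampling smooths it, and dichotomizing the features costs a factor $\pi/2$ in sample size. The number of candidates should therefore be chosen according to the sparsity, as the threshold of FAIR is. We have not treated bootstrap resampling, correlated noise, unequal class sizes, $\beta<1/2$, or tunings outside Condition 1.

## APPENDIX

PROOF OF THEOREM 1. Fix the data. Let $C_1,\dots,C_d$ be the independent candidate sets for the successive steps of the path. At step $l$, the gains and marks order all $p$ features, and the winner $J_l$ is the best element of $C_l$.

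We construct disjoint sets $C_1',\dots,C_d'$. Put $A_l=\bigcup_{k<l}C_k'$. Obtain $C_l'$ from $C_l$ by replacing the elements of $C_l\cap A_l$ with *substitutes*, drawn without replacement from outside $A_l\cup C_l$. By symmetry, the $C_l'$ are uniformly distributed disjoint $m$-sets. The path grown from them agrees with the original path for $d$ steps unless, for some $l$, either the best element of $C_l'$ is a substitute or $J_l\in A_l$.

Given the past, the order, $C_l'$ and the number of substitutes, the substitutes form a uniform subset of $C_l'$. Their expected number is $(l-1)m^2/p$. The first event thus has probability at most $(l-1)m/p$.

For the second event, fix $k<l$. There are three possibilities.

- $J_l=J_k$. This requires $J_k\in C_l$, which has probability $m/p$.
- $J_l$ was a losing candidate at step $k$. Suppose $J_k$ has rank $R$ among all features. Given the orders and the winners, the losers form a uniform $(m-1)$-subset of the $p-R$ features below $J_k$. The probability is at most
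$$E\frac{m-1}{p-R}=\binom pm^{-1}\sum_{i\ge1}\binom{p-i-1}{m-2}=\frac mp .$$
- $J_l$ was a substitute at step $k$. At most $m$ substitutes are drawn from at least $p/2$ features, so given the original tree this has probability at most $2m/p$.

Summing over $k<l\le d$, the two paths differ with probability at most $5d^2m/(2p)$.

Let $U$ be the conditional expectation, given the data, of $V$ at the node reached by the new path after $d$ steps. (A path that reaches a leaf stays there.) Unconditionally, the new path is that of the reference tree. Hence $EU=M$ and
$$E|F-U|\le5d^2m/p+2\varepsilon_d.$$

Now $U$ is a $U$-statistic of order $dm$ in the columns, with kernel bounded by $1$. In its Hoeffding (1948) decomposition, the variance of order $k$ is $\binom{dm}k/\binom pk\le(dm/p)^k$ times the corresponding variance of the kernel. The terms of order $k\ge2$ therefore have total $L^2$ norm at most $dm/p$.

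Finally, feature $j$ lies in $C_l'$ with probability $m/p$. At a node $v$ where $\mathbf x$ is a candidate, the expected next value of $V$ is $EV(v[\mathbf X^*])$ plus the expectation in (2.2). It follows that $E(U\mid\mathbf X_j)-M=\{\psi(\mathbf X_j)-E\psi\}/p$. $\square$

We need eight lemmas to prove Theorems 2 and 3. Condition 1 is assumed throughout.

*Conventions.* The forest is invariant under nonconstant affine maps of single features, so we take $\nu_j=0$, $\sigma_j=1$ and $\mu_j\in\{0,\mu\}$. Let $P_0$ be the law of a noise column, and put
$$L=\log p,\qquad t=\sqrt{2\log m},\qquad \Lambda=\min\{L,(nL)^{1/4}\},\qquad \tau=p^{\kappa-\beta-h}.$$
The lemmas also cover $Q=P_0$, with $p^{-\beta}$ and $\tau$ read as $0$. Note that
$$\theta<\kappa<1-\theta,\qquad \mu\to0,\qquad \mu\simeq n^{-1/2},\qquad m/p\simeq p^{-\gamma}\omega_p .$$

A quantity is *negligible* if it is $o(p^{-C})$ for every $C$. Negligible terms are omitted from bounds. The letter $z$ denotes a nonnegative number of order $O(\sqrt L)$. Statements about nodes hold along arbitrary sequences of impure nodes, and hence uniformly wherever their hypotheses hold uniformly.

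A node is *large* if $|v|\ge n/L$ and *small* otherwise. A split is *up* if $\bar y_{v_1}>\bar y_{v_0}$ and *down* otherwise. It is *central* if both children have at least $|v|/L^4$ points.

A column from $Q$ beats $\mathbf X^*$ with probability $1/m$, so

$$P_0(\mathbf x\text{ beats }\mathbf X^*)\le2/m. \tag{A.1}$$

Also, suppose each of $m$ i.i.d. candidates is "bad" with probability $o(1/m)$ and "good" with probability $g$, these events being disjoint. Then for large $p$,

$$P(\text{some candidate is good and none is bad})\ge\tfrac14\min(1,mg). \tag{A.2}$$

A *local alternative* $P_u$ at $v$ has $u\ge0$, $u\to0$ and $|v|u^2=O(L)$, and makes the training values independent. It is of one of two kinds:

- A *shift* has $X_i\sim N(y_iu,1)$ and score $\ell(x)=x$.
- A *step* has densities $(1+uy_i\operatorname{sgn}x)\phi(x)$ and score $\ell(x)=\operatorname{sgn}x$.

Useful columns follow a shift with $u=\mu$.

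LEMMA A.1. *Let $A$ be an event determined by $\{\chi(X_i):i\in v\}$ and independent randomness, where $\chi$ is a measurable map. Let $I=E[E\{\ell(Z)\mid\chi(Z)\}^2]\le1$ with $Z\sim N(0,1)$. If $P_0(A)\lesssim e^{-z^2/2}$, then, uniformly in $\chi$,*
$$P_u(A)\lesssim\exp\{-(z-u\sqrt{I|v|})_+^2/2\}.$$
*In particular, events negligible under $P_0$ are negligible under $P_u$.*

PROOF. The likelihood ratio of $X_i$ is $1+uy_i\ell+O(u^2)$ in every $L^q$ with $q<\infty$. By Jensen's inequality, that of $\chi(X_i)$ is $1+Z_i$ with $EZ_i=0$, $EZ_i^2=Iu^2+O(u^3)$ and $E|Z_i|^q=O(u^q)$. For fixed $\lambda>1$, Taylor's formula gives
$$E(1+Z_i)^\lambda\le1+\lambda(\lambda-1)Iu^2/2+O(u^3).$$
By Hölder's inequality,
$$P_u(A)\le P_0(A)^{1-1/\lambda}\exp\{(\lambda-1)I|v|u^2/2+o(L)\}.$$
Pass to subsequences along which $z^2/L$ and $I|v|u^2/L$ converge, and optimize over $\lambda$. The last claim follows by taking $z/\sqrt L$ to be an arbitrarily large constant. $\square$

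Let $S_k$ be the sum of $y_i-\bar y_v$ over the $k$ lowest points of $v$, so that $G_k=S_k^2|v|/\{k(|v|-k)\}$. Call a column *smooth* at $v$ if $|S_k-S_{k'}|\le\Lambda|k-k'|^{1/2}$ for all $0\le k,k'\le|v|$. By Hoeffding's (1963) inequality for sampling without replacement, this fails under $P_0$ with probability at most $2n^2e^{-\Lambda^2/2}$, which is negligible. For a smooth column and any child $w$,

$$
|\bar y_w-\bar y_v|\le\Lambda/\sqrt{|w|},\qquad G\le2\Lambda^2, \tag{A.3}
$$

$$
|\sqrt{G_k}-\sqrt{G_{k'}}|=O(1)\quad\text{if }|k-k'|\le\min(k,|v|-k)/L^2. \tag{A.4}
$$

LEMMA A.2. (i) $P_0(G\ge z^2)\lesssim e^{-z^2/2}$.

(ii) *If $|v|/L\to\infty$ and $\bar y_v\to0$, then*
$$P_u(G\ge z^2)\gtrsim\exp\{-(z-u^*\sqrt{|v|})_+^2/2\},$$
*where $u^*=\sqrt{2/\pi}\,u$ for a shift and $u^*=u$ for a step.*

(iii) *Under $P_u$, the probability that some down or noncentral split has gain at least $z^2$ is $\lesssim e^{-z^2/2}$. The probability that such a split beats $\mathbf X^*$ is $\lesssim1/m$. If $|v|u^2=o(L)$, both bounds hold for all splits.*

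PROOF. (i) Serfling's (1974) inequality states that
$$P_0(|S_k|\ge x)\le2\exp\Big[-\frac{x^2}{2k\{1-(k-1)/|v|\}}\Big].$$
We may assume $k\le|v|/2$ by symmetry, and $z^2\le|v|$ because $G\le|v|$. This gives
$$P_0(G_k\ge z^2)\le6e^{-z^2/2}.$$
By (A.4), it suffices to take a union bound at level $z-O(1)$ over a geometric grid of $O(L^3)$ values of $k$.

(ii) Let $S=\sum_{i\in v}(y_i-\bar y_v)\operatorname{sgn}X_i$. Cutting at zero shows that $G\ge S^2/|v|$. The summands are independent and bounded, and $S$ has mean $(1+o(1))u^*|v|$ and variance $(1+o(1))|v|$. Cramér's moderate deviation theorem gives the claim.

(iii) A column from $P_u$ can be obtained from a noise column by raising the values of the positive points and lowering those of the negative points. This can only decrease each $S_k$. So the largest gain of a down split is stochastically smaller than under $P_0$, and (i) and (A.1) apply.

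Noncentral splits exist only if $|v|>L^4$. Take $\chi(x)=x1\{|x|>c_0\}$ with $\Phi(-c_0)=1/L$, so that $I\to0$. Except with negligible probability, each tail contains more than $|v|/L^4$ points. On this event the values $\chi(X_i)$ determine all noncentral gains. Apply Lemma A.1 with (i) and (A.1). The last claim is Lemma A.1 with $I=1$. $\square$

Taking $u=0$ in (ii) shows that, if $|v|/L\to\infty$ and $\bar y_v\to0$, then for every fixed $\delta\in(0,1)$,

$$
P\{\text{the gain of }\mathbf X^*\text{ is below }(1-\delta)^2t^2\}\text{ is negligible}. \tag{A.5}
$$

Call $v$ *regular* if $\sqrt{|v|}\,|\bar y_v|\lesssim1$ and $v$ has at most $(a+o(1))n/2$ points of each class. Except with negligible probability, the root satisfies $|\bar y_v|\le\Lambda/\sqrt N=o(1)$ and is thus regular.

LEMMA A.3. *There is $d\lesssim1$ such that, except with negligible probability, the reference tree below a regular node has depth at most $d$ and all its nodes are regular.*

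PROOF. If $\theta=0$, take $d=n$. Now let $\theta>0$.

We first show that, if $|v|/L\to\infty$ and $\bar y_v\to0$, the split at $v$ is central with probability $\gtrsim1$. Let $z=(1+\delta)t$. Call a column bad if it has a noncentral split of gain at least $z^2$. By Lemma A.2, this has probability $o(1/m)$. Call it good if $G\ge z^2$ and it is not bad.

Under the step with $u\sqrt{|v|}=z$, a column is good with probability $\gtrsim1$, by Lemma A.2(ii) and (iii). Lemma A.1 then forces $P_0(\text{good})\gtrsim e^{-z^2/2}$. On the event in (A.2), the winning split is central. Letting $\delta\downarrow0$ proves the claim.

Next fix $\delta>0$ and follow the branch of one training point. Except with negligible probability, all candidates are smooth. By (A.3), the nodes in the first $p^\delta$ steps then satisfy $|\bar y_v|\lesssim p^\delta/\sqrt{|v|}$. While $|v|\ge p^{3\delta}$, each of these steps is therefore central with conditional probability at least $p^{-\delta/2}$.

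A branch contains at most $L^5$ central splits. By a binomial tail bound, the size falls below $p^{3\delta}$ within $p^\delta$ steps, except with negligible probability. A union bound over training points gives depth at most $p^\delta+p^{3\delta}$. Let $\delta\downarrow0$ slowly. Regularity of all nodes follows from (A.3). $\square$

We use the value of $d$ for the root in Theorem 1, so that $\varepsilon_d$ is negligible.

The *drift* of a column at $v$ is the conditional mean of $\bar y_{v[\mathbf x]}-\bar y_v$, given the order of its training values in $v$ and the chosen split. The next proof uses the rank-order monotonicity of Savage (1956).

LEMMA A.4. (i) *A noise column has drift $0$ with proportional cuts, and drift at most $2/|v|$ in absolute value with midpoint cuts.*

(ii) *With proportional cuts, a useful column has drift $y_0\zeta(\bar y_{v_1}-\bar y_{v_0})$ for some $\zeta\in[0,\mu]$.*

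(iii) *Let $\tilde c$ be an independent draw from $\frac12N(\mu,1)+\frac12N(-\mu,1)$. Given the order of a useful column in $v$, each of its $|v|+1$ gaps contains $\tilde c$ with probability at least $1/(4|v|)$.*

PROOF. For a noise column, the gap containing $X_0$ is uniform given the order. A proportional cut then sends $X_0$ to the lower child with probability $(k+k/|v|)/(|v|+1)=k/|v|$. For a midpoint cut the probability is within $1/(|v|+1)$ of this. This proves (i).

For a useful column, let $g_i^\pm$ be the conditional probability of gap $i\in\{0,\dots,|v|\}$ when $y_0=\pm1$. Exchanging two adjacent points of the same class leaves the probability of an ordering unchanged. Moving a positive point above an adjacent negative one increases it, by the monotone likelihood ratio. So $g_i^+$ is nondecreasing and $g_i^-$ is nonincreasing.

Hence the probability of the upper child is at least $|v_1|/|v|$ when $y_0=1$, and at most $|v_1|/|v|$ when $y_0=-1$. The two laws of $X_0$ have total variation distance at most $\mu$. This proves (ii).

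For $i\ge|v|/2$,
$$g_i^+\ge\frac{\sum_{k\le i}g_k^+}{i+1}\ge\frac{\sum_{k\le i}g_k^--\mu}{i+1}\ge\frac{1-2\mu}{|v|+1}.$$
The same bound holds for $g_i^-$ when $i\le|v|/2$. This proves (iii). $\square$

Call a split *poor* if it is down, noncentral or made at a small node. Call a split of the root *strong* if it is up and central, its gain is at least $t^2$, and $|c|\le L^{1/4}$. A strong split satisfies

$$
\bar y_{v_1}-\bar y_{v_0}\gtrsim n^{-1/2},\qquad \phi(c)\gtrsim1,\qquad \Phi(c+\mu)-\Phi(c-\mu)\gtrsim\mu . \tag{A.6}
$$

The requirement on $c$ excludes only a negligible event. Indeed, the other requirements give both children at least $k_0=\max(t^2/4,N/L^4)$ points. Under $P_0$, the probability that at least $k_0$ values exceed $L^{1/4}$ in absolute value is at most $(2eL^4e^{-\sqrt L/2})^{k_0}$. Lemma A.1 extends this to local alternatives.

LEMMA A.5. *At a regular node, the winner is useful with probability $\lesssim\min(\tau,1)$, and it is useful with a poor split with probability $\lesssim p^{-\beta}$. At a regular root, it is useful with a strong split with probability $\gtrsim\min(\tau,1)$.*

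PROOF. The winner is useful with probability $mp^{-\beta}P_\mu(\mathbf x\text{ beats }\mathbf X^*)$. By Lemma A.2(iii), poor splits contribute $\lesssim p^{-\beta}\le\tau$. For the upper bound it remains to show that $P_\mu(E)\lesssim p^{-h}$ at a large node. Here $E$ is the event that $\mathbf x$ is smooth and beats $\mathbf X^*$ with a central split.

Split $v$ at the independent point $\tilde c$ of Lemma A.4(iii), and define an event $A$ as follows.

- If $\theta=0$, let $A$ be the event that this split, with the mark of $\mathbf x$, beats $\mathbf X^*$. Then $P_\mu(A)\ge P_\mu(E)/(4n)$, and $P_0(A\mid\tilde c)\le2/m$ by (A.1).
- If $\theta>0$, let $A$ be the event that this split has gain at least $(1-2\delta)^2t^2$. Since $\bar y_v\to0$, (A.4) and (A.5) give $P_\mu(A)\ge P_\mu(E)/(4L^6)$. By Lemma A.2(i), $P_0(A\mid\tilde c)\lesssim m^{-(1-2\delta)^2}$.

Given $\tilde c=c$, the event $A$ depends on $\mathbf x$ only through $\chi(x)=1\{x\le c\}$. For this map,
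$$I=\frac{\phi(c)^2}{\Phi(c)\{1-\Phi(c)\}}\le\frac2\pi .$$
The inequality is equivalent to $\{2\Phi(c)-1\}^2\le1-e^{-c^2}$, which follows by enclosing a square in a disc. We have $|v|\mu^2\le(2ar+o(1))L$ and $t^2=(2\kappa+o(1))L$. Lemma A.1 and $\delta\downarrow0$ now give $P_\mu(E)\lesssim p^{-h}$.

For the lower bound, let $z=(1+\delta)t$. Call a candidate bad if it is noise with $G\ge z^2$, or if it has a poor split of gain at least $z^2$. Call it good if it is useful, has $G\ge z^2$ and is not bad. By Lemma A.2, a candidate is bad with probability $o(1/m)$, and good with probability
$$\gtrsim p^{-\beta}\exp\{-(z-\mu\sqrt{2N/\pi})_+^2/2\}.$$
Apply (A.2) and let $\delta\downarrow0$. $\square$

LEMMA A.6. *Let $v$ be regular and $y_0=\pm1$.*

(i) *With proportional cuts, $|V(v)-\bar y_v|\lesssim\mu\min(\tau,1)$.*

(ii) *Suppose $\tau\le p^{-\eta}$ for some $\eta>0$. Outside a negligible event for $\mathbf X^*$, the best split of every smooth column that beats $\mathbf X^*$ satisfies*
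$$\frac12\le\frac{V(v_1)-V(v_0)}{\bar y_{v_1}-\bar y_{v_0}}\le2 .$$

PROOF. The difference $V(v)-\bar y_v$ is the expected sum of the drifts along the path from $v$. Lemmas A.3–A.5 give (i).

For (ii), let $b=\max\{1,\lfloor\log m/(2\log n)\rfloor\}$. Call a split *decisive* if both children are pure or its gain is at least $b$. Let $k$ be the smaller of $b$ and the size of the minority class in the node. If the lowest $k$ points belong to that class, cutting them off is decisive. For a noise column this has probability at least $n^{-b}$, and $mn^{-b}$ grows polynomially because $\theta<\kappa$. So at any impure node, except with negligible probability, $\mathbf X^*$ has a decisive split, and so does every column that beats it.

If both children are pure, the ratio is $1$. Otherwise $|\bar y_{v_1}-\bar y_{v_0}|\ge2\sqrt{b/n}$, and each child $w$ is regular with $|w|\ge b/4$. It suffices to show that
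$$V(w)-\bar y_w=o(\sqrt{b/n}).$$
For proportional cuts this follows from (i).

For midpoint cuts we have $\theta=0$, and useful winners contribute $\lesssim\tau$. Along a path of decisive splits from $w$, the impure nodes have sizes at least $b/4$, and successive sizes differ by at least $b/4$. By Lemma A.4(i), noise winners contribute at most $8(1+\log n)/b$. This is $o(\sqrt{b/n})$ by Condition 1(c). $\square$

The *type* of a node is its pair of class counts $(n_+,n_-)$. Put $q_v(\mathbf x)=P(\mathbf x\text{ beats }\mathbf X^*\text{ at }v\mid\mathbf x)$. This depends only on the *word* of $v$, that is, its sequence of labels sorted by $\mathbf x$.

LEMMA A.7. *Let $\bar q$ be the average of $q_v$ over all nodes of a regular type. Then $m^2E_0\bar q^2\lesssim m^{2a/(1+a)}$. For a small type, $m^2E_0\bar q^2\lesssim1$.*

PROOF. We have $E_0\bar q^2=E_0q_vq_{v'}$, where $v$ and $v'$ are independent uniform nodes of the given type. For each of the $n$ sorted positions, record its label and whether it belongs to $v$ and to $v'$.

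In the *product model* these triples are i.i.d. The label is a fair sign. Given the label $\pm$, the two memberships are independent, each with probability $a_\pm=2n_\pm/n$. The true law is the product law conditioned on five counts being equal to their means: the number of positive labels, and the four class counts of $v$ and $v'$.

(a) *The product model.* Let $\max a_\pm\le\bar a\le1$. We claim that any function $f$ of a word with values in $[0,1]$ satisfies

$$Ef(v)f(v')\le\{Ef(v)\}^{2/(1+b)} \tag{A.7}$$

if $b=\bar a\ge1/3$, and also if $b\in(0,1]$ is fixed and $\bar a$ is small enough.

Generate the word by first keeping each letter with probability $\bar a$ and then thinning each class further. Let $\bar f$ be the conditional mean of $f$ after the first stage. The left side of (A.7) is $\|E(\bar f\mid\text{labels})\|_2^2$, so it suffices to bound this by $\|\bar f\|_{1+b}^2$. Put $\lambda=1+1/b$. By duality and the standard tensorization of hypercontractive inequalities, it is enough to check that
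$$1-\bar a+\frac{\bar a}2\{(1+x)^\lambda+(1-x)^\lambda\}\le(1+x^2)^{\lambda/2},\qquad0\le x\le1 .$$

For small $\bar a$ this holds because the left side is at most $1+\bar aC_\lambda x^2$. If $b=\bar a\ge1/3$, then $2\le\lambda\le4$ and $\bar a(\lambda-1)=1$. By Jensen's inequality, the second derivative of the left side is at most $\lambda(1+x^2)^{\lambda/2-1}$, which is at most the second derivative of the right side. The values and first derivatives agree at $0$. This proves (A.7).

We take $\bar a=a+o(1)$ in general and $\bar a=2/L$ for small types. Fix a small $\delta>0$, with $\delta<\theta$ if $\theta>0$. It suffices to prove

$$E_0q_vq_{v'}\lesssim p^{O(\delta)}m^{-2/(1+b)} \tag{A.8}$$

and then to let $\delta\downarrow0$, and also $b\downarrow0$ for small types.

(b) *The case $|v|\le p^\delta$.* Let $f=q$ on words of the given type and $f=0$ on other words. Then $Ef\le2/m$ in the product model, by (A.1). Conditioning on the four class counts costs a factor $O(|v|^2)$. Conditioning on balanced labels costs $O(\sqrt n)$, which is $\lesssim1$ if $\theta=0$.

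If $\theta>0$, the type is small. Except with negligible probability, the two first stages then keep at most $n/2$ letters, at positions chosen independently of the labels. Any $n/2$ letters of a uniform balanced word have bounded density with respect to i.i.d. signs, by Stirling's formula. In both cases (A.7) gives (A.8).

(c) *The case $|v|>p^\delta$.* Here $\theta>0$ and $\bar y_v\to0$. By (A.5), we need only bound the probability that both words have gain at least $(1-\delta)^2t^2$.

Delete $n_0=\lfloor n/L\rfloor$ random positions. Each child $w$ of either best split loses $o_P(|w|)$ points, and its mean label changes by $O_P\{(L|w|)^{-1/2}\}$. So with conditional probability at least $1/2$, both remaining words have gain at least $(1-2\delta)^2t^2$. Let $f$ be the indicator of this property. Lemma A.2(i), applied conditionally on the type, gives $Ef\lesssim m^{-(1-2\delta)^2}$ in the product model.

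The density of the remaining triples with respect to the product law is
$$\frac{P(n_0\text{ i.i.d. triples supply the five missing counts})}{P(n\text{ i.i.d. triples have the five prescribed counts})}.$$
Both terms are products of five binomial probabilities, and those in the denominator are modal. The modal probability of $\operatorname{Bin}(k,q)$ is of order $\{1+kq(1-q)\}^{-1/2}$. If at least $n_0/4$ labels of each sign are missing, the ratio is therefore $O(L^{5/2})$. Otherwise the numerator is at most $e^{-n_0/8}$, and the ratio is negligible. Again (A.7) gives (A.8). $\square$

LEMMA A.8. *We have*
$$\frac{\operatorname{var}_Q\psi}{p}\lesssim\omega_p^2+\frac mp\cdot\frac{\min(\tau,1)}n.$$
*If $\tau\le p^{-\eta}$ for some $\eta>0$, then also $\operatorname{var}_Q\psi/p\gtrsim\omega_p^2$.*

PROOF. Irregular nodes and nonsmooth columns contribute negligibly, since $\psi$ is polynomially bounded.

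(a) *Upper bound.* Put $D_v=\bar y_{v[\mathbf x]}-\bar y_v$. Then
$$|\psi(\mathbf x)|\lesssim m\sum_v\pi(v)q_v(\mathbf x)\{n^{-1/2}+E(|D_v|\mid\mathbf x)\}.$$
This is trivial if $\theta=0$. If $\theta>0$, replace $V$ by $\bar y$ in (2.2) using Lemma A.6(i). Then replace $\bar y_{v[\mathbf X^*]}$ by $\bar y_v$ using Lemma A.4.

Let $\mathbf x$ be noise. By a binomial tail bound, except with negligible probability its order statistics in $v$ satisfy $\Phi(X_{(k+1)})\le L^2k/|v|$ for all $k$, together with the symmetric bound in the upper tail. Given the training values, a child $w$ then receives $X_0$ with probability at most $L^2|w|/|v|$. So the conditional mean of $D_v^2$ is at most $L^2G/|v|$. At large nodes this is $\lesssim1/n$, by (A.3). At small nodes we use $|D_v|\le2$.

By exchangeability, $\pi$ is constant on each type, and its total mass is at most $d$. Minkowski's inequality and Lemma A.7 give
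$$E_0\psi^2\lesssim m^{2a/(1+a)}/n+1.$$

Let $\mathbf x$ be useful. By (A.3), $|D_v|\lesssim n^{-1/2}$ unless the split is poor. Jensen's inequality and Lemma A.5 give
$$p^{-\beta}E_\mu\psi^2\lesssim m\{\min(\tau,1)/n+p^{-\beta}\}.$$

Condition 1(b) implies $\theta<2a\kappa/(1+a)$ and $\theta+\kappa(1-a)/(1+a)<1/2\le\beta$. Thus both $1$ and $mp^{-\beta}$ are $\lesssim m^{2a/(1+a)}/n$. This proves the upper bound.

(b) *Lower bound.* We use the Chapman–Robbins argument. Let $g=E_0(X_0\psi\mid\text{training values})$. By the conditional Cauchy–Schwarz inequality,
$$\operatorname{var}_Q\psi\ge\tfrac12\operatorname{var}_0\psi\ge\tfrac12E_0g^2.$$
Since $E_0X_01\{X_0>c\}=\phi(c)$,
$$g=m\sum_v\pi(v)E\big[1\{\mathbf x\text{ beats }\mathbf X^*\}\phi(c)\{V(v_1)-V(v_0)\}\mid\text{training values}\big].$$

Take expectations under the step on all $n$ training values with $u\sqrt n=t\sqrt a/(1+a)$. By Lemma A.6(ii), up splits contribute nonnegative amounts. By Lemma A.2(iii), down splits contribute $\lesssim1$ in absolute value.

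At the root, the gain of $\mathbf X^*$ is below $(1+\delta)^2t^2$ with probability tending to one, by Lemmas A.2(i) and A.5. Lemma A.2(ii) and (iii), with $\delta\downarrow0$, then show that $\mathbf x$ beats $\mathbf X^*$ with a strong split with probability
$$\gtrsim\exp\{-(t-u\sqrt N)^2/2\}\simeq m^{-1/(1+a)^2}.$$
By (A.6), strong splits contribute $\gtrsim m^{1-1/(1+a)^2}/\sqrt n$. This grows polynomially by Condition 1(b), so it dominates the down splits.

The likelihood ratio of the step has second moment $(1+u^2)^n\le m^{2a/(1+a)^2}$. Hence
$$E_0g^2\ge\frac{(E_ug)^2}{(1+u^2)^n}\gtrsim\frac{m^{2a/(1+a)}}n .\qquad\square$$

PROOF OF THEOREM 2. Replace the $s$ arbitrary columns by fresh noise, and let $F^0$ be the resulting vote. Here $M=0$ by the symmetry between the classes. Put $\tilde\omega_p^2=\operatorname{var}_0\psi/p$. By Lemma A.8, $\tilde\omega_p\simeq\omega_p$.

The remainder in Theorem 1 and the uniform bound on each summand are both $\lesssim m/p\simeq p^{-\gamma}\omega_p$. Lindeberg's theorem gives $F^0/\tilde\omega_p\to N(0,1)$.

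Now grow trees on the two data sets with the same random draws. Their votes agree unless one of the first $d$ candidate sets contains one of the $s$ features, or the path in the noise tree has more than $d$ splits. By the coupling in the proof of Theorem 1,
$$E|F-F^0|\le2dsm/p+5d^2m/p+2\varepsilon_d=o(\tilde\omega_p).\qquad\square$$

PROOF OF THEOREM 3. Let $\Delta=y_0M$. Exchanging the classes and reflecting all features shows that $\Delta$ does not depend on $y_0$. Use subscripts $\pm$ for $y_0=\pm1$, and let $K_\pm$ be the transition kernels of the reference path.

Telescoping gives $2\Delta=\sum_v\pi_+(v)(K_+-K_-)V_-(v)$, up to a negligible term. The two kernels differ only in the law of $X_0$ in a useful column. Therefore

$$
2\Delta=\sum_v\pi_+(v)E\Big[1\{\text{winner useful}\}\{\Phi(c+\mu)-\Phi(c-\mu)\}\{V_-(v_1)-V_-(v_0)\}\Big]. \tag{A.9}
$$

(a) *The mean when $h>\kappa-\beta$.* Here $\tau$ is polynomially small and Lemma A.6(ii) applies. The middle factor in (A.9) lies in $[0,\mu]$. By Lemma A.5, the poor splits contribute in absolute value
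$$\lesssim\mu p^{-\beta}\lesssim m^{-a/(1+a)}\omega_p.$$

The other splits contribute nonnegative amounts. Their total is $\lesssim\tau\mu n^{-1/2}$ by (A.3) and Lemma A.5. Strong splits at the root alone give $\gtrsim\tau\mu n^{-1/2}$, by (A.6) and Lemma A.5. Thus

$$
\Delta=p^{o(1)}\frac\tau n+O(p^{-\eta}\omega_p)\quad\text{for some }\eta>0,\qquad\text{where}\quad\frac\tau n\simeq p^{h_0-h}\omega_p . \tag{A.10}
$$

(b) *The mean when $h\le\kappa-\beta$ and the cuts are proportional.* Now $\tau\ge1$. The mean label of the root has expectation zero, so $2\Delta$ is the sum, over both values of $y_0$, of the expected total of $y_0$ times the drift. By Lemma A.4, each term is nonnegative unless the winner is useful and its split is down. By Lemma A.5, such splits contribute $\lesssim p^{-\beta}$ in absolute value.

The useful strong splits at the root, with the two values of $y_0$ combined, contribute
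$$E\big[1\{\text{winner useful, split strong}\}\{\Phi(c+\mu)-\Phi(c-\mu)\}(\bar y_{v_1}-\bar y_{v_0})\big]\gtrsim1/n .$$
Since $\theta<1/2\le\beta$, we obtain $\Delta\gtrsim1/n$. This exceeds $\omega_p$ by a power of $p$, because $n^2\omega_p^2\le nm/p$.

(c) *Conclusion.* Suppose $h>h_0$. Then $h>\kappa-\beta$, so (A.10) makes $\Delta/\omega_p$ polynomially small, while $\operatorname{var}_Q\psi/p\gtrsim\omega_p^2$ by Lemma A.8. As in the proof of Theorem 2,
$$F/(\operatorname{var}_Q\psi/p)^{1/2}\xrightarrow{D}N(0,1)$$
for either $y_0$. This proves (i).

Under the assumptions of (ii), parts (a) and (b) give $\Delta\gtrsim\min(\tau,1)/n$, and this exceeds both $\omega_p$ and $m/p$ by a power of $p$. Theorem 1 and Lemma A.8 yield $E|y_0F-\Delta|=o(\Delta)$. This proves (ii) and, with (A.10), the first claim of (iii).

Given the data, the votes of $B$ trees are i.i.d. signs with mean $F$. If $BF^2\to\infty$, their majority equals $\operatorname{sgn}F$ with probability tending to one, by Chebyshev's inequality. If $BF^2\to0$, their $\chi^2$ divergence from $B$ fair signs is $(1+F^2)^B-1\to0$. This proves (iii). $\square$

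PROOF OF COROLLARY 1. Dividing $\kappa$, $\beta$ and $r$ by $1-\theta$ reduces the algebra to the case $\theta=0$. Suppose $h\le h_0$. Then $h_0\ge0$ and
$$\sqrt{2r/\pi}\ge(\sqrt\kappa-\sqrt{h_0})/\sqrt a.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{h_0}+\sqrt{a(\beta-1/2)}\le\sqrt{(1+a)(h_0+\beta-1/2)}=\sqrt\kappa .$$
Hence $2r/\pi\ge\beta-1/2$.

If $\beta\ge3/4$, put $x=\sqrt{2\kappa/(1+a)}<1$. Then $h_0=(1+x^2)/2-\beta\le x^2/4$ and $\sqrt\kappa\ge x(1+\sqrt a)/2$. It follows that
$$\sqrt{2r/\pi}\ge\frac x2+\frac{x/2-\sqrt{h_0}}{\sqrt a}\ge x-\sqrt{h_0}.$$
The right side has derivative $1-x/(2\sqrt{h_0})\le0$ in $x$. It is therefore at least its value $1-\sqrt{1-\beta}$ at $x=1$.

Thus $r<\frac\pi2\rho_\theta^*(\beta)$ implies $h>h_0$, and Theorem 3(i) applies. Conversely, the stated choices of $\kappa$ lie in $(\theta,1-\theta)$, so they satisfy Condition 1(b) with $a=1$. Substituting them in (4.2) gives $\frac\pi2\rho_\theta^*(\beta)$, exactly in the first case and in the limit in the second. Theorem 3(ii) completes the proof. $\square$
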